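\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\xs{x^{\star}}
\def\us{u^{\star}}
\def\fs{f^{\star}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Frank-Wolfe Method for Mean-Risk Optimization with a Linear Rate Independent of the Risk-Weighting Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a Frank-Wolfe type method for the continuous relaxations of budget-constrained mean-risk problems. Buchheim, De Santis, Rinaldi and Trieu proved that the limit points of their away-step method are optimal when the risk is weighted by a differentiable, convex and non-decreasing function. Our method converges linearly for every closed, convex and non-decreasing weighting function, without any smoothness or growth condition. After $k$ iterations, its error is at most $2(1-\lambda/(128s))^k$ times the largest attainable expected return. Here $\lambda$ is the smallest eigenvalue of the correlation matrix and $s$ is the number of assets in the optimal portfolio. An iteration reads at most four columns of the covariance matrix and takes $\mathcal O(n\log n)$ time. We also prove that the order $\lambda/s$ of the exponent is optimal among all methods that read a bounded number of columns per iteration, and that the original method has no rate that is uniform in the weighting function.
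\end{abstract}

\section{Introduction}

Buchheim, De Santis, Rinaldi and Trieu~\cite{BDRT} designed a branch-and-bound algorithm for mean-risk problems of the form
\[
\begin{array}{ll}
\max & r^\top y-h\big(\sqrt{y^\top My}\big)\\[1ex]
\textnormal{~s.t.} & a^\top y\le b,\quad y\ge0,\quad y_i\in\mathbb Z\ \ \forall i\in I.
\end{array}
\]
The data are expected returns $r\in\R^n$, a positive definite covariance matrix $M$, prices $a>0$ and a budget $b>0$. The convex, non-decreasing function $h$ expresses the investor's attitude to risk. After dropping integrality and measuring each investment as a fraction $x_i=a_iy_i/b$ of the budget, one is left with
\begin{equation}\label{P}
\min_{x\in S}\ f(x)=h\big(\sqrt{x^\top Qx}\big)-\mu^\top x,
\qquad S=\{x\in\R^n:\one^\top x\le1,\ x\ge0\},
\end{equation}
where $Q_{ij}=b^2M_{ij}/(a_ia_j)$ and $\mu_i=br_i/a_i$. In~\cite{BDRT}, Problem~\eqref{P} is solved by \texttt{NM-MFW}, a Frank-Wolfe method~\cite{FW} with away-steps~\cite{GM} and a non-monotone line search. It is cheap because an iteration needs only one column of $Q$. The main theorem of~\cite{BDRT} states that, for differentiable $h$, the method either stops at an optimal solution or has only optimal limit points. No rate is given.

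Many rates for Frank-Wolfe methods on polytopes are now known. For smooth and strongly convex objectives, linear convergence was proved by Garber and Hazan~\cite{GH} and by Lacoste-Julien and Jaggi~\cite{LJ}. Garber and Meshi~\cite{GaMe} replaced the dimension in these rates by the sparsity of the solution, and Garber~\cite{G26} recently achieved this with parameter-free methods. Garber~\cite{G25} also obtained a better condition number by combining hard thresholding with sparse proximal steps. More general error bounds and H\"older continuous gradients are treated in~\cite{WPP,ARSS}. All these linear rates depend on the ratio between a smoothness constant and a growth constant of the objective. In Problem~\eqref{P}, neither constant need exist: $h'$ may rise arbitrarily steeply, and $f$ may be arbitrarily flat along the ray through a solution.

A second line of work keeps an outer function intact and linearizes only its argument. Doikov and Nesterov~\cite{DN} obtain in this way a linear rate that is independent of the outer function, provided that the inner functions are smooth and strongly convex. Their method uses full proximal steps. With the variance as inner function, it covers~\eqref{P} when $h(\sqrt{\,\cdot\,})$ is convex, which excludes the basic choice $h(t)=\Omega t$. The Frank-Wolfe methods for such composite problems~\cite{DN,VDJF} have sublinear guarantees. For $h(t)=\Omega t$, Atamt\"urk and G\'omez~\cite{AG} use a perspective reformulation and solve a sequence of quadratic programs.

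\subsection{Our contribution}

We give a Frank-Wolfe type method with one and the same linear rate for all closed, convex and non-decreasing functions $h$. Kinks, flat pieces and the value $+\infty$, which models a hard limit on the risk, are all allowed. The method produces feasible points $\tilde x^k$ with
\begin{equation}\label{rate}
f(\tilde x^k)-\fs\le 2\mu_{\max}\Big(1-\frac{\lambda}{128\,s}\Big)^k
\qquad\text{for all }k\ge0.
\end{equation}
Here $\fs$ is the optimal value, $\mu_{\max}=\max_{x\in S}\mu^\top x$, $\lambda$ is the smallest eigenvalue of the correlation matrix, and $s$ is the number of non-zeros in the optimal solution of least risk. Neither $h$ nor $n$ nor the volatilities appear in the bound. Each iteration reads at most four columns of $Q$ and takes $\mathcal O(n\log n)$ time. Dual bounds converge linearly as well, the method extends to the nodes of the branch-and-bound tree, and not knowing $s$ and $\lambda$ costs only logarithmic factors. To our knowledge, no linear rate was known for any Frank-Wolfe type method on the whole class considered in~\cite{BDRT}.

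The bound is an improvement even for quadratic $h$. With the usual smoothness and strong convexity constants, and up to the factor $\log(1/\varepsilon)$, the orders of magnitude compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
method & iterations & columns per iteration\\
\hline
away-steps \cite{LJ} & $n\,\lambda_{\max}(Q)/\lambda_{\min}(Q)$ & $\mathcal O(1)$\\
decomposition-invariant \cite{GaMe,G26} & $s\,\lambda_{\max}(Q)/\lambda_{\min}(Q)$ & $\mathcal O(1)$\\
sparse proximal steps \cite{G25} & $s\,\max_iQ_{ii}/\lambda_{\min}(Q)$ & $s$\\
this paper, for every $h$ & $s/\lambda$ & $\mathcal O(1)$\\
\hline
\end{tabular}
\end{center}
One always has $1/\lambda\le\max_iQ_{ii}/\lambda_{\min}(Q)\le\lambda_{\max}(Q)/\lambda_{\min}(Q)$. For the one-factor model $Q=I+\one\one^\top$, these three numbers are $2$, $2$ and $n+1$. Accelerated methods that read all of $Q$ in each iteration (see the discussion in~\cite{G25}) can still be faster when the solution is dense.

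Two negative results complete the picture. First, \texttt{NM-MFW} admits no error bound that tends to zero uniformly in $h$, so a change of method is necessary. Second, every algorithm, randomized or not, must read $\Omega(s/\lambda)$ columns of $Q$ in the worst case to reach a fixed accuracy.

Several ingredients come from earlier work. Keeping $h$ inside the subproblem follows~\cite{DN,VDJF}, and the perspective of the variance is used in~\cite{AG}. Shrinking search regions appear in~\cite{GH}, steps centered at a thresholded iterate in~\cite{G25}, and averaged lower models in~\cite{Nes}. The new point is that the \emph{direction} of the iterate can be located without any information on $h$ (Lemma~\ref{basic}). We combine this with a stepsize that is constant in normalized coordinates and with a threshold that only a few coordinates can cross at a time.

\subsection{Organization of the paper}

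Section~\ref{sec:method} contains the method, the main theorem and the dual bounds. Section~\ref{sec:bb} treats the relaxations that arise after branching. The negative results are stated in Section~\ref{sec:limits}, and Section~\ref{sec:concl} concludes. The longer proofs are collected in the Appendix.

\section{A thresholded version of the Frank-Wolfe method}\label{sec:method}

Throughout, $h:\R_+\to\R\cup\{+\infty\}$ is lower semicontinuous, convex and non-decreasing, and $h(0)$ is finite. Setting $h(\rho)=h(0)$ for $\rho<0$ preserves these properties. We write
\[
\ip{x}{z}=x^\top Qz,\qquad \|x\|=\sqrt{x^\top Qx},\qquad \sigma_i=\sqrt{Q_{ii}},
\]
and we denote the largest and smallest $\sigma_i$ by $\sigma_{\max}$ and $\sigma_{\min}$. We also use the weighted norms
\[
|x|_1=\sum_i\sigma_i|x_i|,\qquad |x|_2=\Big(\sum_i\sigma_i^2x_i^2\Big)^{1/2}.
\]
Let $\lambda^\star\in(0,1]$ be the smallest eigenvalue of the correlation matrix $(Q_{ij}/(\sigma_i\sigma_j))_{ij}$, which does not depend on $a$ or $b$. Then
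\begin{equation}\label{norms}
\sqrt{\lambda^\star}\,|x|_2\le\|x\|\le|x|_1\qquad\text{for all }x\in\R^n.
\end{equation}
In particular, $\|x\|\le\sigma_{\max}$ on $S$.

The optimal set of~\eqref{P} is non-empty, compact and convex. Let $\xs$ be its element of least risk $\|\xs\|$, and let $s^\star$ be the number of non-zeros of $\xs$. As in~\cite{BDRT}, we assume that the origin is not optimal. (If it is, comparing the output with the origin gives error zero.) Hence $\mu_{\max}>0$, and we may put $\us=\xs/\|\xs\|$. The method has two parameters, $s\ge1$ and $\lambda\in(0,1]$. We call them \emph{admissible} if $s\ge s^\star$ and $\lambda\le\lambda^\star$. They determine
\begin{equation}\label{param}
\gamma=\frac{\lambda}{64s},\qquad
\eta_k=\Big(1-\frac\gamma2\Big)^k,\qquad
\beta_k=\sqrt{\frac{2\eta_k}{\lambda s}},\qquad
R_k=\frac94\,s\beta_k.
\end{equation}

Algorithm~\ref{alg} gives the outline. Along with the portfolio $x^k$, it updates a scale $\tau_k>0$ and an estimate $\rho_k$ of the risk of $x^k$.

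\begin{algorithm}
\caption{\texttt{TH-FW}}\label{alg}
\begin{algorithmic}[1]
\State Let $x^0$ be a vertex of $S$ maximizing $\mu^\top x$; set $\tau_0=\|x^0\|$ and $\rho_0=0$
\For{$k=0,1,\dots$}
\State Compute $(v^k,t_k)$ from Subproblem~\eqref{sub} and set $\hat\rho_k=\ell_k(v^k,t_k)$
\State \textbf{if} $t_k=0$ \textbf{then} stop and return the origin
\State Compute the stepsize $\alpha_k$ from~\eqref{step}
\State Set $(x^{k+1},\tau_{k+1},\rho_{k+1})=(1-\alpha_k)(x^k,\tau_k,\rho_k)+\alpha_k(v^k,t_k,\hat\rho_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $g(x,\rho)=h(\rho)-\mu^\top x$ be the value that $x$ would have if its risk were $\rho$. Let $Z$ be the set of all pairs $(x,\rho)\in\R^n\times\R$ such that $\one^\top x\le1$ and
\[
g(x,\rho)<\fs\qquad\text{or}\qquad\big(\,g(x,\rho)=\fs\ \text{ and }\ \rho\le\|\xs\|\,\big).
\]
The method will keep $(x^k,\rho_k)$ in $Z$. Part~(b) of the next lemma takes the place of a growth condition. Its conclusion does not involve $h$.

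\begin{lemma}\label{basic}
\textnormal{(a)} The set $Z$ is convex.
\textnormal{(b)} If $(x,\rho)\in Z$ and $x\ge0$, then $\rho\le\ip{\us}{x}$.
\end{lemma}
\begin{proof}
Since $g$ is convex, $g\le\fs$ holds at any proper convex combination of two points of $Z$. Equality forces $g=\fs$ at both points, and then both have $\rho\le\|\xs\|$. This proves~(a).

For~(b), suppose that $\ip{\us}{x}<\rho$. For $\alpha\in(0,1)$ let $(x_\alpha,\rho_\alpha)=(1-\alpha)(\xs,\|\xs\|)+\alpha(x,\rho)$. This pair lies in $Z$ by~(a), and $x_\alpha\in S$. As the norm is differentiable at $\xs\ne0$, for small $\alpha$ we have
\[
\|x_\alpha\|=(1-\alpha)\|\xs\|+\alpha\ip{\us}{x}+o(\alpha)<\rho_\alpha.
\]
Hence $\fs\le f(x_\alpha)\le g(x_\alpha,\rho_\alpha)\le\fs$. So $x_\alpha$ is optimal, and the definition of $Z$ gives $\|x_\alpha\|<\rho_\alpha\le\|\xs\|$. This contradicts the choice of $\xs$.
\end{proof}

\subsection{Computation of a search direction}

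At iteration $k$ we normalize the iterate and select its large entries:
\[
u^k=x^k/\tau_k,\qquad J_k=\{i:\sigma_iu^k_i\ge\beta_k\}.
\]
Let $p^k$ agree with $u^k$ on $J_k$ and vanish elsewhere. The search region is
\[
W_k=\{p^k+d:\ |d|_1\le R_k,\ \ d_i\ge0\text{ for }i\notin J_k\}.
\]
Moving from $u^k$ towards $W_k$ includes an away-step from all small entries at once. Individual away-steps are allowed only for entries above the threshold.

The risk satisfies $\|v\|\le\frac12(\|v\|^2/t+t)$ for $t>0$, with equality if $t=\|v\|$. The linearization of the right hand side at $(x^k,\tau_k)$ is
\[
\ell_k(v,t)=\ip{u^k}{v}+\frac t2\big(1-\|u^k\|^2\big).
\]
We let $(v^k,t_k)$ be a solution of
\begin{equation}\label{sub}
\begin{array}{ll}
\min & h\big(\ell_k(v,t)\big)-\mu^\top v\\[1ex]
\textnormal{~s.t.} & v\in tW_k,\quad 0\le t\le\sigma_{\max},\quad \one^\top v\le1
\end{array}
\end{equation}
that has the smallest value of $\ell_k$ among all solutions. It exists because the feasible set is compact and the objective is lower semicontinuous and finite at $(0,0)$. If $t_k>0$, we write $w^k=v^k/t_k=p^k+d^k$.

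For running times we count arithmetic operations, with the diagonal of $Q$ given. We assume that the minimum and the smallest minimizer of $h(\rho)-\omega\rho$ on a compact interval can be found in constant time for any $\omega\in\R$. Closed formulas exist for the linear, quadratic and exponential functions of~\cite{BDRT}, and for a hard risk limit.

\begin{proposition}\label{oracle}
Given $Qu^k$, a pair $(v^k,t_k)$ as above can be computed in $\mathcal O(n\log n)$ time, in such a way that $t_k=0$ or $d^k$ has at most four non-zero entries.
\end{proposition}
\begin{proof}
Without the budget constraint, the feasible set of~\eqref{sub} is the convex hull of at most $2n+2$ generators. These are $(0,0)$ and the points $\sigma_{\max}(p^k+d,1)$, where $d=0$, or $d=R_ke_i/\sigma_i$ for any $i$, or $d=-R_ke_i/\sigma_i$ for $i\in J_k$. Their images under the linear map
\[
(v,t)\mapsto\big(\ell_k(v,t),\ \mu^\top v,\ \one^\top v\big)
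\]
are found in $\mathcal O(n)$ time. The convex hull $K\subset\R^3$ of the images has $\mathcal O(n)$ vertices and edges and can be computed in $\mathcal O(n\log n)$ time~\cite{PH}.

Intersect $K$ with the half-space in which the third coordinate is at most one. Every vertex of the intersection is a vertex of $K$ or lies on an edge of $K$, so it comes from a convex combination of two generators. Project these $\mathcal O(n)$ vertices to the first two coordinates and compute their planar convex hull. All minimizers are mapped to the upper boundary of this polygon. On each edge of that boundary the objective is $h(\rho)$ minus an affine function of $\rho$, so each edge is handled in constant time. The best point found comes from a convex combination of at most four generators.
\end{proof}

\subsection{Computation of the stepsize}

No line search is needed. We take
\begin{equation}\label{step}
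\alpha_k=\frac{\gamma\tau_k}{\gamma\tau_k+(1-\gamma)t_k}\in(0,1).
\end{equation}
This choice gives $\alpha_kt_k=\gamma\tau_{k+1}$ and $(1-\alpha_k)\tau_k=(1-\gamma)\tau_{k+1}$. The normalized quantities therefore move with the constant stepsize $\gamma$:
\begin{equation}\label{update}
u^{k+1}=(1-\gamma)u^k+\gamma w^k,\qquad
\frac{\rho_{k+1}}{\tau_{k+1}}=(1-\gamma)\frac{\rho_k}{\tau_k}+\gamma\,\ell_k(w^k,1).
\end{equation}
The point $v^k$ may have negative entries, but the iterates stay feasible.

\begin{lemma}\label{feas}
For any $s\ge1$ and $\lambda\in(0,1]$, the iterates of \texttt{TH-FW} satisfy $x^k\in S\setminus\{0\}$ and $0<\tau_k\le\sigma_{\max}$. Moreover, $p^{k+1}_i=p^k_i$ whenever $d^k_i=0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We store $Qu^k$ and $Qp^k$, which initially requires one column of $Q$. By~\eqref{update} and Lemma~\ref{feas}, both vectors can be updated in $\mathcal O(n)$ time from the columns indexed by the support of $d^k$. Together with Proposition~\ref{oracle}, this shows that \emph{each iteration reads at most four columns of $Q$ and needs $\mathcal O(n\log n)$ time and $\mathcal O(n)$ working memory}.

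\subsection{Convergence analysis of the thresholded Frank-Wolfe algorithm}

The proofs for this subsection are given in the Appendix. The first lemma shows that the search region contains the optimal direction and is nevertheless small.

\begin{lemma}\label{region}
Let $s$ and $\lambda$ be admissible, and suppose that $\|u^k-\us\|^2\le2\eta_k$. Then $\us\in W_k$, and $\|w-u^k\|^2\le\eta_k/\gamma$ for all $w\in W_k$.
\end{lemma}

We measure progress by the error of the normalized risk estimate,
\[
E_k=\frac{\|u^k\|^2+1}{2}-\frac{\rho_k}{\tau_k}.
\]

\begin{lemma}\label{invariant}
Let $s$ and $\lambda$ be admissible. Then \texttt{TH-FW} never stops in Line~4, and for all $k\ge0$ we have $(x^k,\rho_k)\in Z$ and $E_k\le\eta_k$.
\end{lemma}

The method reports a slightly shrunken portfolio and a bound:
\[
\tilde x^k=\theta_kx^k\quad\text{with}\quad\theta_k=\max\{0,1-2\eta_k\},
\qquad\qquad L_k=h(\rho_k)-\mu^\top x^k.
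\]

\begin{theorem}\label{main}
Let $h$ be lower semicontinuous, convex and non-decreasing with $h(0)$ finite, and suppose that the origin is not optimal for Problem~\eqref{P}. Run \texttt{TH-FW} with admissible $s$ and $\lambda$. Then, for all $k\ge0$, we have $\tilde x^k\in S$,
\begin{equation}\label{gap}
L_k\ \le\ \fs\ \le\ f(\tilde x^k)\ \le\ L_k+2\mu_{\max}\Big(1-\frac{\lambda}{128s}\Big)^k,
\end{equation}
and
\begin{equation}\label{dir}
\Big\|\frac{x^k}{\|x^k\|}-\frac{\xs}{\|\xs\|}\Big\|^2\le8\Big(1-\frac{\lambda}{128s}\Big)^k.
\end{equation}
Moreover, every limit point of $\{x^k\}$ is optimal.
\end{theorem}

\subsection{Lower bound computation}

The bound $L_k$ is guaranteed to be valid when the parameters are admissible, for instance when $s=n$ and $\lambda=\lambda^\star$. For use with guessed parameters we define, for $x\ne0$,
\[
D(x)=\min_{v\in S}\ h\Big(\frac{\ip{x}{v}}{\|x\|}\Big)-\mu^\top v.
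\]
The Cauchy-Schwarz inequality gives $D(x)\le\fs$. Given $Qx$, the value $D(x)$ is obtained in $\mathcal O(n\log n)$ time from a planar convex hull, as in Proposition~\ref{oracle}. For differentiable $h$, replacing $h$ by its tangent at $\|x\|$ yields the Frank-Wolfe bound used in~\cite{BDRT}, so $D(x)$ is at least as strong as that bound.

\begin{proposition}\label{dual}
For all $x\neq0$ we have $\fs-D(x)\le\sigma_{\max}\,(\mu^\top\us)\,\big\|x/\|x\|-\us\big\|$. Consequently, for admissible parameters and $\chi=\sigma_{\max}/\sigma_{\min}$,
\[
f(\tilde x^k)-D(x^k)\le5\mu_{\max}\,\chi\sqrt{s\eta_k/\lambda}.
\]
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{free}
Let $\varepsilon\in(0,1)$ and $N=s^\star/\lambda^\star$. If $\lambda^\star$ is known but $s^\star$ is not, a feasible point and a valid lower bound with gap at most $\varepsilon\mu_{\max}$ can be found in $\mathcal O(N\log(2\chi N/\varepsilon))$ iterations. If both are unknown, an additional factor $\mathcal O(\log 2N)$ suffices.
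\end{corollary}
\begin{proof}
For a guess $(s,\lambda)$, run \texttt{TH-FW} for
\[
k=\Big\lceil\frac{128s}{\lambda}\,\ln\frac{25\chi^2s}{\lambda\varepsilon^2}\Big\rceil
\]
iterations, abandoning the guess if the run stops in Line~4. Accept if $f(\tilde x^k)-D(x^k)\le\varepsilon\mu_{\max}$. Any accepted output is correct by Lemma~\ref{feas}, and any admissible guess is accepted by Proposition~\ref{dual}.

If $\lambda^\star$ is known, try $s=1,2,4,\dots$ and sum the geometric series. Otherwise, try the pairs $(2^i,2^{-j})$, $i,j\ge0$, in order of increasing $i+j$. There are $l+1$ pairs with $i+j=l$, and some admissible pair has $2^{i+j}\le4N$.
\end{proof}

\section{Relaxations in the branch-and-bound tree}\label{sec:bb}

The scheme of~\cite{BDRT} branches by fixing variables. A node is thus given by an index set $F$ and a vector $\bar x\in S$ that vanishes outside $F$. Its relaxation is to minimize $f$ over
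\[
S_F=\{x\in S:\ x_i=\bar x_i\text{ for }i\in F\}.
\]
If $\bar x=0$, this is Problem~\eqref{P} for a principal submatrix of $Q$, and passing to a principal submatrix cannot decrease $\lambda^\star$. If $\bar x\ne0$, we modify \texttt{TH-FW} in three places:
\begin{itemize}
\item $x^0$ is a vertex of $S_F$ maximizing $\mu^\top x$;
\item the indices in $F$ are always added to $J_k$;
\item the constraints $v_i=\bar x_i$, $i\in F$, are added to~\eqref{sub}.
\end{itemize}
In the next statement, $\fs$, $\xs$ and $s^\star$ refer to the node, so $s^\star$ also counts the non-zeros of $\bar x$.

\begin{theorem}\label{node}
Let $\bar x\ne0$, let $\fs$ be finite, and let $s$ and $\lambda$ be admissible. Then the modified method satisfies $x^k\in S_F$, the estimate~\eqref{dir}, and
\[
h\big(\theta_k\|x^k\|\big)-\mu^\top x^k\le L_k\le\fs.
\]
If $h$ is $H$-Lipschitz on $[0,\sigma_{\max}]$, it follows that
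\[
f(x^k)-L_k\le2H\sigma_{\max}\Big(1-\frac{\lambda}{128s}\Big)^k.
\]
Given $Q\bar x$, each iteration reads at most four columns of $Q$ and takes $\mathcal O(n\log n)$ time.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The constant $H$ enters because a portfolio with fixed entries cannot be scaled down. It is finite for every function admitted in~\cite{BDRT}, and it does not affect the contraction factor.

\section{Limits on the convergence rate}\label{sec:limits}

Frank-Wolfe methods are known to stall at kinks of the objective; see, e.g.,~\cite{Nes}. The following example shows that this effect rules out a uniform rate for \texttt{NM-MFW}, even for smooth $h$ and with all other data fixed. It covers toward-steps, away-steps and pairwise steps, with any line search that stays in the initial level set.

\begin{proposition}\label{stall}
Let $n=2$, $Q=I$, $\mu=(4,5)^\top$ and $x^0=(0.3,0.4)^\top$. For every $K\in\mathbb N$ there is an infinitely differentiable, convex, non-decreasing and $20$-Lipschitz function $h$ such that $f(x^0)<f(0)$ and the following holds. Every sequence in $S$ with $f(x^k)\le f(x^0)$ and
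\[
x^{k+1}=x^k+\alpha_kd^k,\qquad\alpha_k\in\R,\qquad
d^k\in\{x^k,\ e_1-x^k,\ e_2-x^k,\ e_1,\ e_2,\ e_2-e_1\}
\]
for all $k$ satisfies $f(x^k)-\fs\ge10^{-3}$ for $k=0,\dots,K$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

Next we consider arbitrary algorithms. They know $h$, $\mu$, $s$, $\lambda$ and the diagonal of $Q$. They may read columns of $Q$ adaptively, use randomization, perform unlimited computation and output any point.

\begin{theorem}\label{lower}
Let $s\ge2$ and $0<\lambda\le1/12$. For every algorithm that reads at most $s/(84\lambda)$ columns of $Q$, there is an instance of~\eqref{P} with quadratic $h$ for which $s$ and $\lambda$ are admissible and the output $x$ satisfies
\[
\mathbb E\,[f(x)-\fs]\ge\mu_{\max}/32.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Suppose that a method reads $\mathcal O(1)$ columns per iteration and guarantees the error $C\mu_{\max}e^{-\kappa k}$, where $C$ is an absolute constant and $\kappa$ depends on $s$ and $\lambda$. Theorem~\ref{lower} then forces $\kappa=\mathcal O(\lambda/s)$. In this sense, the exponent in~\eqref{rate} is optimal up to a constant factor.

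\section{Conclusions}\label{sec:concl}

Mean-risk relaxations can be solved with a few columns of the covariance matrix per iteration and at a linear rate that does not depend on the shape of the risk-weighting function. The rate is set by the number of assets held at the optimum and by the smallest eigenvalue of the correlation matrix, and this dependence is optimal. Compared with \texttt{NM-MFW}, the cost of an iteration grows from $\mathcal O(n)$ to $\mathcal O(n\log n)$.

Our results are worst-case bounds with constants that we have not optimized, and we have not tested the method numerically. Theorem~\ref{lower} concerns a fixed accuracy and does not show that the factor $\log(1/\varepsilon)$ is needed. It also remains to be seen how the warmstarts of~\cite{BDRT} can be combined with the prescribed thresholds.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{feas}]
The conditions $\one^\top x^k\le1$ and $0<\tau_k\le\sigma_{\max}$ hold for $k=0$ and are preserved by the convex combination in Line~6. By~\eqref{update},
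\[
u^{k+1}_i=\begin{cases}
u^k_i+\gamma d^k_i&\text{if }i\in J_k,\\
(1-\gamma)u^k_i+\gamma d^k_i&\text{if }i\notin J_k.
\end{cases}
\]
For $i\in J_k$ we have $\gamma\sigma_i|d_i^k|\le\gamma R_k=\frac{9\lambda}{256}\beta_k<\sigma_iu^k_i$. For $i\notin J_k$ we have $d_i^k\ge0$. So all entries remain non-negative and positive entries remain positive, which gives $x^k\in S\setminus\{0\}$.

Now let $d^k_i=0$. If $i\in J_k$, the entry is unchanged and $\beta_{k+1}\le\beta_k$, so $i\in J_{k+1}$. If $i\notin J_k$, then
\[
\sigma_iu_i^{k+1}<(1-\gamma)\beta_k\le\sqrt{1-\gamma/2}\;\beta_k=\beta_{k+1},
\]
so $i\notin J_{k+1}$. In both cases $p^{k+1}_i=p^k_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{region}]
We omit the index $k$. Let $A$ be the support of $\us$, so that $|A|\le s$, and let $\delta_i=\sigma_i|u_i-\us_i|$. By~\eqref{norms} and~\eqref{param},
\[
\sum_i\delta_i^2\le2\eta/\lambda=s\beta^2.
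\]
Since $u\ge0$, we have $\sigma_i|p_i-u_i|\le\beta$ for all $i$. For $i\in A$, the inequality $\delta_i\le\delta_i^2/\beta+\beta/4$ thus gives
\[
\sigma_i|p_i-\us_i|\le\delta_i+\beta\le\delta_i^2/\beta+\tfrac54\beta.
\]
For $i\notin A$, either $p_i=0$ or $\sigma_ip_i=\delta_i\ge\beta$. In both cases $\sigma_i|p_i-\us_i|\le\delta_i^2/\beta$. Summing over $i$, we get
\[
|p-\us|_1\le s\beta+\tfrac54s\beta=R.
\]
Moreover, $\us_i-p_i=\us_i\ge0$ for $i\notin J$. Hence $\us\in W$.

For $w\in W$ we use~\eqref{norms} and $\sqrt{2\eta}\le\sqrt{2\eta s/\lambda}=s\beta$ to obtain
\[
\|w-u\|\le|w-p|_1+|p-\us|_1+\|\us-u\|\le2R+\sqrt{2\eta}\le\tfrac{11}2s\beta.
\]
Therefore $\|w-u\|^2\le\frac{121}{2}\,\eta s/\lambda\le64\,\eta s/\lambda=\eta/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{invariant}]
We use induction on $k$. Since $g(x^0,0)=h(0)-\mu_{\max}\le\fs$ and $0\le\|\xs\|$, we have $(x^0,\rho_0)\in Z$. Since $\|u^0\|=1$, we have $E_0=1=\eta_0$.

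Suppose that $(x^k,\rho_k)\in Z$ and $E_k\le\eta_k$. By Lemmas~\ref{feas} and~\ref{basic}(b), $\rho_k/\tau_k\le\ip{\us}{u^k}$. Hence
\[
\tfrac12\|u^k-\us\|^2=\frac{\|u^k\|^2+1}2-\ip{\us}{u^k}\le E_k\le\eta_k.
\]
Lemma~\ref{region} now gives $\us\in W_k$, so $(\xs,\|\xs\|)$ is feasible for~\eqref{sub}. At this point,
\[
\ell_k(\xs,\|\xs\|)=\|\xs\|\Big(1-\tfrac12\|u^k-\us\|^2\Big)\le\|\xs\|,
\]
so its objective value in~\eqref{sub} is at most $\fs$. It follows that $g(v^k,\hat\rho_k)\le\fs$. If equality holds, then $(\xs,\|\xs\|)$ also solves~\eqref{sub}, and the tie-breaking rule gives $\hat\rho_k\le\|\xs\|$. In either case, $(v^k,\hat\rho_k)\in Z$.

If $t_k=0$, then $v^k=0$ and $\hat\rho_k=0$, so $f(0)\le\fs$, which we have excluded. Thus the method does not stop, and $(x^{k+1},\rho_{k+1})\in Z$ by Lemma~\ref{basic}(a).

Finally, $\ell_k(w^k,1)=\frac12(\|u^k\|^2+1)+\ip{u^k}{w^k-u^k}$. Expanding the square of $u^{k+1}=u^k+\gamma(w^k-u^k)$ therefore yields
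\[
\frac{\|u^{k+1}\|^2+1}2=(1-\gamma)\frac{\|u^k\|^2+1}2+\gamma\,\ell_k(w^k,1)+\frac{\gamma^2}2\|w^k-u^k\|^2.
\]
We subtract the second identity in~\eqref{update} and apply Lemma~\ref{region}:
\[
E_{k+1}=(1-\gamma)E_k+\frac{\gamma^2}2\|w^k-u^k\|^2\le(1-\gamma)\eta_k+\frac\gamma2\eta_k=\eta_{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Note that $\eta_k=(1-\lambda/(128s))^k$. Lemma~\ref{feas} gives $\tilde x^k\in S$, and Lemma~\ref{invariant} gives $L_k=g(x^k,\rho_k)\le\fs$.

If $\eta_k\le1/2$, then $E_k\le\eta_k$ and the inequality between arithmetic and geometric means imply
\begin{equation}\label{ratio}
\frac{\rho_k}{\|x^k\|}\ge\frac{\|u^k\|^2+1-2\eta_k}{2\|u^k\|}\ge\sqrt{1-2\eta_k}\ge1-2\eta_k=\theta_k.
\end{equation}
If $\eta_k>1/2$, then $\theta_k=0$, and $h(0)$ is the minimum of $h$. In both cases,
\begin{equation}\label{discount}
h\big(\theta_k\|x^k\|\big)\le h(\rho_k).
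\end{equation}
Consequently,
\[
f(\tilde x^k)\le h(\rho_k)-\theta_k\,\mu^\top x^k=L_k+(1-\theta_k)\,\mu^\top x^k\le L_k+2\eta_k\mu_{\max},
\]
which proves~\eqref{gap}.

The left hand side of~\eqref{dir} equals $2-2\ip{\us}{x^k}/\|x^k\|$. If $\eta_k\le1/2$, it is at most $4\eta_k$ by Lemma~\ref{basic}(b) and~\eqref{ratio}. Otherwise it is at most $4<8\eta_k$. The claim on limit points follows from~\eqref{gap}, because $x^k-\tilde x^k\to0$ and $f$ is lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{dual}]
Let $v\in S$ attain $D(x)$, and put $\rho=\ip{x}{v}/\|x\|$ and $\delta=\big\|x/\|x\|-\us\big\|$. Then $\ip{\us}{v}\le\rho+\sigma_{\max}\delta$. Fix any $\xi>\sigma_{\max}\delta/\|\xs\|$, set $\alpha=1/(1+\xi)$, and consider
\[
v'=\alpha v\in S,\qquad\rho'=\alpha\rho+(1-\alpha)\|\xs\|=\alpha\big(\rho+\xi\|\xs\|\big).
\]
We have $\ip{\us}{v'}<\rho'$, so $(v',\rho')\notin Z$ by Lemma~\ref{basic}(b). By convexity of $h$, it follows that
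\[
\fs\le g(v',\rho')\le\alpha D(x)+(1-\alpha)h(\|\xs\|)=\alpha D(x)+(1-\alpha)\big(\fs+\mu^\top\xs\big).
\]
This rearranges to $\fs-D(x)\le\xi\,\mu^\top\xs$. Letting $\xi$ decrease to $\sigma_{\max}\delta/\|\xs\|$ proves the first claim.

Since $\us\ge0$ has at most $s$ non-zeros and $\|\us\|=1$, inequality~\eqref{norms} gives
\[
\mu^\top\us\le\frac{\mu_{\max}}{\sigma_{\min}}\,|\us|_1\le\frac{\mu_{\max}}{\sigma_{\min}}\sqrt{s/\lambda}.
\]
By Theorem~\ref{main}, $f(\tilde x^k)-D(x^k)\le2\mu_{\max}\eta_k+\mu_{\max}\chi\sqrt{8s\eta_k/\lambda}$. The second claim follows from $\eta_k\le\chi\sqrt{s\eta_k/\lambda}$ and $2+\sqrt8<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{node}]
Add the constraints $x_i=\bar x_i$, $i\in F$, to the definition of $Z$. Since $\xs\ne0$, Lemma~\ref{basic} holds with the same proof, with $S_F$ in place of $S$. Line~6 preserves the entries of $x^k$ in $F$, and the proof of Lemma~\ref{feas} applies to all other entries.

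In Lemma~\ref{region}, an index $i\in F$ has $p_i=u_i$. If $i\in A$, the estimate given there still holds. If $i\notin A$, then $\bar x_i=0$ and hence $p_i=0$. So this lemma remains true.

In Lemma~\ref{invariant}, the induction starts from $g(x^0,0)=h(0)-\max_{x\in S_F}\mu^\top x\le\fs$. The subproblem has a solution because $(\xs,\|\xs\|)$ is feasible with finite value, and $t_k>0$ because $v^k\ne0$. The rest of that proof is unchanged. Thus $L_k\le\fs$, \eqref{dir} and~\eqref{discount} follow as before. For $H$-Lipschitz $h$, inequality~\eqref{discount} gives
\[
f(x^k)-L_k\le H(1-\theta_k)\|x^k\|\le2H\sigma_{\max}\eta_k.
\]

It remains to bound the cost. Write $v=t(p^k+d)$. The new constraints say that $td$ equals $(1-t/\tau_k)\bar x$ on $F$. The remaining part $z$ of $td$ is then subject to its sign constraints and to
\[
|z|_1\le\varphi(t):=tR_k-|1-t/\tau_k|\,|\bar x|_1.
\]
The function $\varphi$ is concave, positive at $\tau_k$, and affine on each side of $\tau_k$. Let $[t_-,t_+]$ be the part of $[0,\sigma_{\max}]$ on which $\varphi\ge0$. Without the budget constraint, the feasible set of the subproblem is the convex hull of its three slices at $t=t_-,\tau_k,t_+$. Each slice is the convex hull of at most $2n+1$ points for which $z$ has at most one non-zero entry. The proof of Proposition~\ref{oracle} applies to these generators. Hence $d^k$ and $p^{k+1}-p^k$ are linear combinations of $\bar x$ and the same four unit vectors, and the updates need only $Q\bar x$ and four columns.
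\end{proof}

\begin{proof}[Proof of Proposition~\ref{stall}]
Let $f_0$ be the objective for $h_0(t)=20\max\{0,t-\frac12\}$. It is convex and $27$-Lipschitz. We have $\|x^0\|=\frac12$ and $f_0(x^0)=-3.2$, while the point $z=\mu/(2\sqrt{41})\in S$ has $f_0(z)=-\sqrt{41}/2<-3.2015$.

With $\nu=(0.6,0.8)^\top$, the directional derivative of $f_0$ at $x^0$ along $d$ is $20\max\{0,\nu^\top d\}-\mu^\top d$. For the six directions in the statement, taken at $x^0$, the pairs $(\nu^\top d,\mu^\top d)$ are
\[
(0.5,\,3.2),\quad(0.1,\,0.8),\quad(0.3,\,1.8),\quad(0.6,\,4),\quad(0.8,\,5),\quad(0.2,\,1).
\]
In each case the derivatives along $d$ and $-d$ are both at least $0.8$. By convexity,
\begin{equation}\label{ascent}
f_0(x^0+\alpha d)\ge f_0(x^0)+0.8\,|\alpha|\qquad\text{for all }\alpha\in\R.
\end{equation}

Let $\zeta=10^{-5}\cdot100^{-K}$, and let $h$ be a mollification of $h_0$ with $|h-h_0|\le\zeta$. Then $h$ has the required properties and $f(x^0)<f(0)$. Put $\Delta_k=\|x^k-x^0\|$, and let $d$ be the direction at $x^0$ that corresponds to $d^k$. The point $x^{k+1}$ is within distance $(1+|\alpha_k|)\Delta_k$ of $x^0+\alpha_kd$, and $f_0(x^{k+1})\le f_0(x^0)+2\zeta$. So~\eqref{ascent} gives
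\[
0.8\,|\alpha_k|\le2\zeta+27(1+|\alpha_k|)\Delta_k.
\]
If $\Delta_k\le0.01$, this implies $|\alpha_k|\le4\zeta+54\Delta_k$. As $\|d^k\|\le\sqrt2$, we then get $\Delta_{k+1}\le6\zeta+78\Delta_k$. By induction, $\Delta_k\le100^k\zeta\le10^{-5}$ for $k\le K$. For these $k$,
\[
f(x^k)-\fs\ge f(x^k)-f(z)\ge0.0015-27\Delta_k-2\zeta\ge10^{-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $B=\lfloor s/2\rfloor$, $m=\lfloor1/(2\lambda)\rfloor\ge6$ and $c=1/m$. Then $B\ge s/3$ and $m\ge3/(7\lambda)$, so the algorithm reads at most $K:=Bm/12$ columns. Take $n=Bm$, $\mu=\one$ and $h(t)=Bm\,t^2/2$. Thus $\mu_{\max}=1$.

The matrix $Q$ is random and block diagonal, with $B$ blocks of size $m$. In each block, a pair $\{i,j\}$ of distinct indices is drawn uniformly, independently of the other blocks. The diagonal entries are $1$, the entries $(i,j)$ and $(j,i)$ are $2c-1$, and all other entries of the block are $c$. It suffices to bound the expected error of deterministic algorithms under this distribution, since a randomized algorithm is a mixture of deterministic ones.

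We first check admissibility. A block has the eigenvalue $2-2c$ on $e_i-e_j$. It has the eigenvalue $1-c$ on the vectors that vanish on the pair and sum to zero. On the remaining two-dimensional space it is represented, in an orthonormal basis, by
\[
\begin{pmatrix}2c&c\sqrt{2(m-2)}\\ c\sqrt{2(m-2)}&1+(m-3)c\end{pmatrix}.
\]
This matrix has determinant $2c(1-c)$ and trace $2-c$, so its eigenvalues are at least $c(1-c)$. Hence $\lambda^\star\ge c/2\ge\lambda$.

Let $z_q\in\R^m$ have the entry $\frac12$ on the pair of block $q$ and zeros elsewhere. The block maps $z_q$ to $c\one$. Thus $\xs=(z_1,\dots,z_B)/B\in S$ satisfies $\nabla f(\xs)=Bm\,Q\xs-\one=0$. It is the unique optimal solution and has $2B\le s$ non-zeros. For any $x$, with blocks $x_{(1)},\dots,x_{(B)}$, we obtain
\begin{equation}\label{err}
f(x)-\fs=\frac{Bm}2\|x-\xs\|^2\ge\frac B4\,|x-\xs|_2^2=\frac1{4B}\sum_{q=1}^B|Bx_{(q)}-z_q|_2^2,
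\end{equation}
where $|\cdot|_2$ is now the Euclidean norm.

Call a block \emph{hidden} as long as fewer than $m/2$ of its columns have been read and none of them belongs to its pair. A column outside the pair is the same wherever the pair lies. So, conditionally on everything read so far, the pair of a hidden block is uniformly distributed over the pairs among its $m'>m/2$ unread indices. A new column of a hidden block therefore belongs to the pair with probability $2/m'<4/m$. In expectation, at most $4K/m$ blocks cease to be hidden for this reason. At most $2K/m$ blocks have $m/2$ or more of their columns read. The expected number of blocks that are still hidden at the end is thus at least $B-6K/m=B/2$.

Now condition on all columns read, which determines the output $x$. In a hidden block we have $m'\ge4$. The vector $z_q$ has squared length $\frac12$, and its conditional mean has squared length $1/m'$. The conditional expectation of $|Bx_{(q)}-z_q|_2^2$ is therefore at least $\frac12-\frac1{m'}\ge\frac14$. By~\eqref{err},
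\[
\mathbb E\,[f(x)-\fs]\ge\frac1{4B}\cdot\frac B2\cdot\frac14=\frac1{32}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} A.~Atamt\"urk and A.~G\'omez. Simplex QP-based methods for minimizing a conic quadratic objective over polyhedra. arXiv:1706.05795, 2017.

\bibitem{ARSS} G.~Auricchio, F.~Rinaldi, S.~Salzo and G.~Spisso. Transport less, solve faster: exploiting sparsity in algorithm design for unbalanced optimal transport. arXiv:2611.10268, 2026.

\bibitem{BDRT} C.~Buchheim, M.~De~Santis, F.~Rinaldi and L.~Trieu. A Frank-Wolfe based branch-and-bound algorithm for mean-risk optimization. arXiv:1507.05914, 2015.

\bibitem{DN} N.~Doikov and Yu.~Nesterov. Optimization methods for fully composite problems. arXiv:2103.12632, 2021.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly} 3, 1956.

\bibitem{G25} D.~Garber. First-order sparse convex optimization: better rates with sparse updates. arXiv:2506.19075, 2025.

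\bibitem{G26} D.~Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.

\bibitem{GH} D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM Journal on Optimization} 26, 2016.

\bibitem{GaMe} D.~Garber and O.~Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem{GM} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Mathematical Programming} 35, 1986.

\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. \emph{Advances in Neural Information Processing Systems} 28, 2015.

\bibitem{Nes} Yu.~Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Mathematical Programming} 171, 2018.

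\bibitem{PH} F.~P.~Preparata and S.~J.~Hong. Convex hulls of finite sets of points in two and three dimensions. \emph{Communications of the ACM} 20, 1977.

\bibitem{VDJF} M.-L.~Vladarean, N.~Doikov, M.~Jaggi and N.~Flammarion. Linearization algorithms for fully composite optimization. arXiv:2302.12808, 2023.

\bibitem{WPP} E.~Wirth, J.~Pe\~na and S.~Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789, 2024.

\end{thebibliography}

\end{document}
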